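\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dom}{dom}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Rapid stabilization of the heat equation with localized disturbance\\ from localized measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation on a smooth bounded domain of $\mathbb R^n$, with a control and an unknown bounded disturbance acting on the same open subset $\omega$. Calle, Guzm\'an and Parada reached any decay rate $\lambda$ with a feedback that reads the whole state and uses a bound on the disturbance. We reach any rate with a controller of dimension $O(\lambda^{n/2})$ that reads the state and its Laplacian on $\omega$ only. If the bound is known, the overshoot is at most $e^{C\sqrt\lambda}$; an adaptive version works without knowing it. When $\omega$ is smooth and relatively compact and the bound is known, we also allow a measurement error of size $\eps$ in $L^2(\omega)$, and we determine the best accuracy that any controller can guarantee. It has order $\eps^{3/4}$ for rates below the first Dirichlet eigenvalue of the uncontrolled region, and order $\eps^{1/4}$ for rates above it.
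\end{abstract}

\section{Introduction}

A feedback law for a diffusion process has to work under three restrictions. The actuators occupy a small part of the domain, their action is corrupted by unknown disturbances, and the sensors see only part of the state. This paper concerns stabilization at an arbitrary exponential rate when all three are present.

Without disturbance and with access to the whole state, the problem is well understood. Coron and Nguyen \cite{CN} obtained quantitative rapid stabilization and finite-time stabilization in one dimension by backstepping. Xiang \cite{X} treated every dimension by the frequency Lyapunov method, with rate $\lambda$ and overshoot $e^{C\sqrt\lambda}$. Xiang, Xiao and Zhang \cite{XXZ} extended this estimate to non-self-adjoint equations. Finite-dimensional observers remove the need for the whole state: see \cite{Balas,KF}, and \cite{LMP,LZHP,KS} in several dimensions. These designs are not meant to cancel a persistent unknown input.

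For a disturbance that enters with the control, Zheng and Li \cite{ZL} proved asymptotic stabilization of the multidimensional heat equation by active disturbance rejection. Feng, Xu and Yao \cite{FXY} obtained exponential stabilization, with Neumann boundary control, through an observer of the state and of the uncertainty. Labbadi, Roman and Chitour \cite{LRC} proved fixed-time convergence under a sign feedback; with partial actuation, their conclusion concerns the actuated part of the state.

The closest work is that of Calle, Guzm\'an and Parada \cite{CGP}. They added a multivalued sign term to Xiang's feedback and obtained every decay rate, for a control and a disturbance supported in an arbitrary open set $\omega$. With Prada \cite{CGPP}, they carried the method over to the Stokes and Navier--Stokes systems, with an explicit overshoot and with disturbances that need not be integrable in time. In both papers the feedback uses Fourier coefficients of the state over the whole domain $\Omega$, and it uses a bound $D$ on the disturbance.

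If the state is measured on $\omega$ only, a new obstacle appears. A sign term fed with the measurement pushes the state to zero on $\omega$. What remains then behaves like a solution of the Dirichlet problem in $\Omega\setminus\overline\omega$, whose decay rate is the first eigenvalue $\lambda_*$ of that region. This is the limitation by zeros known from the theory of unknown input observers \cite{Hautus}. We show that it can be overcome, and we determine the price.

\begin{itemize}
\item For any nonempty open $\omega$, a finite-dimensional controller that reads $y$ and $\Delta y$ on $\omega$ rejects the disturbance at any rate. An adaptive version does not use $D$. When $D$ is known, a time-varying version brings the state to zero in any prescribed time.
\item For smooth $\omega\Subset\Omega$ and known $D$, a measurement of $y$ with an error $\eps\le D$ in $L^2(\omega)$ is enough. The best possible residual has order $D^{1/4}\eps^{3/4}$ if $\lambda<\lambda_*$, and order $D^{3/4}\eps^{1/4}$ if $\lambda>\lambda_*$.
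\item No controller works if the sensors miss an open part of $\omega$.
\end{itemize}

To our knowledge these results are new. The main idea is to estimate only a band of high modes, whose estimation errors decay fast by themselves and do not feel the disturbance. The low modes are then recovered algebraically from this band and from the measurement.

Several ingredients are borrowed. The weighted Lyapunov function adapts that of \cite{X}, and its pairing with the sign operator follows \cite{CGP}. The observer is related to Luenberger's reduced-order observer \cite{Lu} and to the residual mode filters of Balas \cite{Balas}. Adaptive gains and shrinking boundary layers go back to Corless and Leitmann \cite{CL}. The requirement that an estimator be exact without noise and optimal with it, and the lower bounds by indistinguishable signals, are modelled on robust differentiation \cite{Levant}.

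Section \ref{s:problem} states the results. Section \ref{s:spectral} draws a consequence of the spectral inequality, Section \ref{s:design} builds the controller, and Section \ref{s:wp} proves well-posedness. Section \ref{s:noise} deals with measurement noise and Section \ref{s:opt} with lower bounds. Section \ref{s:end} lists open questions.

\section{Problem Statement}\label{s:problem}

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded, open and connected, with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We study
\begin{equation}\label{P}\tag{P}
\begin{cases}
y_t-\Delta y=\chi_\omega(u+d)&\text{in }(0,\infty)\times\Omega,\\
y=0&\text{on }(0,\infty)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Table \ref{tab} compares our setting with the nearest ones.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Reference&Measurement&Disturbance\\\hline
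\cite{X,XXZ}&on $\Omega$&none\\
\cite{CGP}&on $\Omega$&known bound, integrable in time\\
\cite{CGPP} (fluids)&on $\Omega$&known bound\\
Theorem \ref{t:main}&on $\omega$&known or unknown bound\\
Theorem \ref{t:noise}&on smooth $\omega\Subset\Omega$, with $L^2$ noise&known bound
\end{tabular}
\caption{Rapid stabilization with a localized internal control.}\label{tab}
\end{table}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and $\|v\|_\omega=\|\chi_\omega v\|$. Elements of $L^2(\omega)$ are extended by zero. Let $A=-\Delta$ with $\dom A=H^2(\Omega)\cap H_0^1(\Omega)$, and let $(e_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $0<\tau_1\le\tau_2\le\cdots$.

Solutions of \eqref{P} are mild solutions, with $u\in L^2_{\rm loc}([0,\infty);L^2(\omega))$. They belong to $C([0,\infty);L^2(\Omega))$ and to
\begin{equation}\label{reg}
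H^1(t_0,t_1;L^2(\Omega))\cap L^2(t_0,t_1;\dom A)\cap C([t_0,t_1];H^1_0(\Omega)),\qquad 0<t_0<t_1,
\end{equation}
where $t_0=0$ is allowed if $y_0\in H_0^1(\Omega)$. In a closed loop, the states of the controller are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, and its equations hold for almost every $t$.

The first of the following assumptions is in force throughout. The second is used only where stated.
\begin{itemize}
\item[\bf(A)] $d\in L^\infty(0,\infty;L^2(\omega))$ and $\|d(t)\|\le D$ almost everywhere, where $D>0$.
\item[\bf(G)] $\overline\omega\subset\Omega$, and $\omega$ is a smooth open set, with boundary $\Gamma$.
\end{itemize}
Under (G) we put $E=\Omega\setminus\overline\omega$ and call $\lambda_*$ the first Dirichlet eigenvalue of $-\Delta$ in $E$.

For $f\in L^2(\omega)$ and $h>0$, let
\[
\sign(f)=\{\xi\in L^2(\omega):\|\xi\|\le1,\ (\xi,f)=\|f\|\},\qquad s_h(f)=\frac{f}{\max\{\|f\|,h\}} .
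\]
The map $s_h$ is Lipschitz with constant $1/h$, and
\begin{equation}\label{sh}
\|s_h(f)\|\le1,\qquad (s_h(f),f)\ge\|f\|-h.
\end{equation}

Our first controller has a state $z$ in a space $Z$ spanned by finitely many $e_j$. It has the form
\begin{equation}\label{ctrl}
\begin{cases}
z'=-Az+F(y),\qquad \displaystyle F(y)=\sum_{e_j\in Z}\Big(\int_\omega (y\Delta e_j-e_j\Delta y)\,dx\Big)e_j,\\
u\in\mathscr K(\chi_\omega y,z)-k\sign(\sigma),\qquad \sigma=\mathscr S(\chi_\omega y,z),
\end{cases}
\end{equation}
where $\mathscr K,\mathscr S:L^2(\omega)\times Z\to L^2(\omega)$ are bounded and linear. It depends on $y$ only through its restriction to $\omega$. Here is the main result. The restriction $\lambda\ge1$ is harmless, since a decay rate implies all smaller ones.

\begin{thm}\label{t:main}
There is $C=C(\Omega,\omega)$ such that, for every $\lambda\ge1$, one can choose $Z$, $\mathscr K$ and $\mathscr S$, independent of $D$ and with $\dim Z\le C\lambda^{n/2}$, with the following properties. Let $y_0\in L^2(\Omega)$ and $z_0\in Z$, and let $d$ satisfy {\rm(A)}.
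\begin{itemize}
\item[\rm(i)] If $k=D$, then \eqref{P}, \eqref{ctrl} has a unique solution, and
\[
\|y(t)\|+\|z(t)\|\le e^{C\sqrt\lambda}e^{-\lambda t}\big(\|y_0\|+\|z_0\|\big),\qquad t\ge0 .
\]
The same bound holds for $\|u(t)\|-D$, for almost every $t$.
\item[\rm(ii)] If $k'=e^{2\lambda t}\|\sigma\|$ and $k(0)=0$, so that the controller does not use $D$, then the closed loop has a unique solution, $k$ and $u$ are bounded, and
\[
\|y(t)\|+\|z(t)\|\le e^{C\sqrt\lambda}e^{-\lambda t}\big(\|y_0\|+\|z_0\|+D\big),\qquad t\ge0 .
\]
\end{itemize}
\end{thm}

\begin{cor}\label{c:time}
Let $T>0$ and let $D$ be known. There is a time-varying controller, reading only $y|_\omega$, such that for every $y_0$ and every $d$ satisfying {\rm(A)} the closed loop has a unique solution, and $y(t)=0$ for $t\ge T$. Moreover, $\|y(t)\|$ and $\|u(t)\|-D$ are at most $e^{C(1+1/T)}\|y_0\|$, with $C=C(\Omega,\omega)$. The dimension of this controller tends to infinity as $t\uparrow T$.
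\end{cor}

The map $F$ differentiates the measurement in space. Suppose now that we only have
\begin{equation}\label{meas}
m=\chi_\omega y+\eta,\qquad \|\eta\|_{L^\infty(0,\infty;L^2(\omega))}\le\eps ,
\end{equation}
where $\eta$ and $\eps\ge0$ are unknown.

\begin{thm}\label{t:noise}
Assume {\rm(A)}, {\rm(G)} and \eqref{meas}. The following holds with constants $\gamma$ and $C$ that depend only on $\Omega$, $\omega$ and $\lambda$.
\begin{itemize}
\item[\rm(i)] Let $0<\lambda<\lambda_*$. With the static law $u\in-\gamma m-2D\sign(m)$, problem \eqref{P} has a unique solution, and
\[
\|y(t)\|\le e^{-\lambda t}\|y_0\|+C\big(\eps+D^{1/4}\eps^{3/4}\big).
\]
\item[\rm(ii)] Let $\lambda\ge1$. The time-invariant controller \eqref{ctrl2} below has input $m$ and state $(z,r)\in Z\times[0,\infty)$, and it depends on $D$ but not on $\eps$. Its closed loop has a global solution for all initial data, which is unique if $r_0>0$. Every solution satisfies
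\[
\|y(t)\|+\|z(t)\|+r(t)\le Ce^{-\lambda t}\big(\|y_0\|+\|z_0\|+r_0\big)+C\big(\eps+D^{3/4}\eps^{1/4}\big).
\]
\end{itemize}
\end{thm}

For the lower bounds, an \emph{output controller} is any set $\mathcal C$ of pairs of signals $(m,u)$ on $[0,\infty)$. A closed-loop solution is a solution of \eqref{P} whose measurement and control form a pair in $\mathcal C$. We require only that such a solution exist when $y_0$, $d$ and $\eta$ vanish. This covers nonlinear, dynamic, time-varying and multivalued laws with a fixed initial state.

\begin{thm}\label{t:lower}
Let $\lambda>0$ and $M\ge1$. The following holds with $c=c(\Omega,\omega)>0$.
\begin{itemize}
\item[\rm(i)] Assume {\rm(G)} and $0<\eps\le D$. Suppose that all closed-loop solutions of an output controller, for all $y_0$ and all $d,\eta$ as in {\rm(A)} and \eqref{meas}, satisfy $\|y(t)\|\le Me^{-\lambda t}\|y_0\|+\Phi$ for $t\ge0$. Then $\Phi\ge cD^{1/4}\eps^{3/4}$. If $\lambda>\lambda_*$, then
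\[
\Phi\ge c\,(2M)^{-\lambda_*/(\lambda-\lambda_*)}D^{3/4}\eps^{1/4}.
\]
\item[\rm(ii)] Let the measurement be $m=\chi_{\mathcal O}y$, where $\mathcal O\subset\Omega$ is open and $\omega\not\subset\overline{\mathcal O}$. Then every output controller has a closed-loop solution, with $d$ satisfying {\rm(A)}, that does not tend to zero.
\item[\rm(iii)] Let $d=0$, and suppose that for each $y_0$ some control gives $\|y(t)\|\le Me^{-\lambda t}\|y_0\|$ for $t\ge0$. If $\omega$ is not dense in $\Omega$, then $M\ge ce^{c\sqrt\lambda}$. Under {\rm(G)}, $M=1$ implies $\lambda\le\lambda_*$.
\end{itemize}
\end{thm}

Taking $z_0=0$ and any $r_0\in[0,\eps]$ in Theorem \ref{t:noise}, we see that both noise exponents are optimal in their ranges $\lambda<\lambda_*$ and $\lambda>\lambda_*$.

\begin{rem}
Theorem 2.1 of \cite{CGP} is displayed with $M=1$, whereas its proof gives a constant depending on $\lambda$. By Theorem \ref{t:lower}(iii), such a constant cannot be avoided, so our comparison is with the proved version. That version is contained in Theorem \ref{t:main}(i): if the whole state is available, $z_0$ can be chosen so that the error $w$ in \eqref{w} vanishes, and \eqref{ctrl} becomes a static state feedback.
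\end{rem}

\section{Spectral Inequality}\label{s:spectral}

In Sections \ref{s:spectral}--\ref{s:wp}, constants depend only on $\Omega$ and $\omega$ unless indicated. Fix $\lambda\ge1$ and put $\nu=4\lambda$. Let $P$ be the orthogonal projection onto $X=\operatorname{span}\{e_j:\tau_j\le\nu\}$. Fix concentric balls $B\Subset B'\Subset\omega$. We use the following classical result.

\begin{prop}[\cite{LR,LZ}]\label{p:LR}
There is $C_0>0$, independent of $\nu\ge1$, such that $\|\phi\|^2\le\kappa\|\phi\|^2_{L^2(B)}$ for all $\phi\in X$, where $\kappa=e^{C_0\sqrt\nu}$.
\end{prop}

It allows us to prescribe the low modes of a function supported in $\omega$, while making its modes above a fixed multiple of $\nu$ very small.

\begin{prop}\label{p:lift}
Let $\delta=1/(64\kappa)$. There are $\Lambda\in[\nu,C\nu]$ and a linear map $G:X\to C_c^\infty(\omega)$ such that
\begin{equation}\label{lift}
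PG=\Id,\qquad \|G\|\le\kappa,\qquad \|ARG\|\le\delta,\qquad \nu\|RG\|\le\delta .
\end{equation}
Here $R$ is the spectral projection onto the modes with $\tau_j>\Lambda$, and operator norms are taken in $L^2(\Omega)$.
\end{prop}

\begin{proof}
Let $l\ge1$ be an integer. Convolve the indicator of a fixed ball between $B$ and $B'$ with $2l$ copies of a mollifier of width $c/l$, with $c$ small. This standard construction \cite[Section 1.4]{Ho} gives $\rho\in C_c^\infty(B')$ with
\[
0\le\rho\le1,\qquad \rho=1\text{ on }B,\qquad |\partial^\alpha\rho|\le(Cl)^{|\alpha|}\quad(|\alpha|\le2l).
\]
The operator $J\phi=P(\rho\phi)$ is symmetric on $X$, and $J\ge\kappa^{-1}$ by Proposition \ref{p:LR}. Hence $G\phi=\rho J^{-1}\phi$ has the first two properties in \eqref{lift}.

For $\phi=\sum a_je_j\in X$, the function $\sum a_j\cosh(s\sqrt{\tau_j})e_j(x)$ is harmonic in $\Omega\times(-1,1)$, and its $L^2$ norm there is at most $2e^{\sqrt\nu}\|\phi\|$. The mean value property and the interior derivative estimates for harmonic functions \cite[Theorem 2.10]{GT} give
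\[
\sup_{B'}|\partial^\alpha\phi|\le C(Cl)^{|\alpha|}e^{\sqrt\nu}\|\phi\|,\qquad|\alpha|\le2l.
\]
Since $\Delta^l$ is a sum of $n^l$ derivatives of order $2l$, Leibniz's rule yields $\|A^lG\|\le(C_1l)^{2l}e^{\sqrt\nu}\kappa$, where $C_1\ge1$ is independent of $l$ and $\nu$. Put $\Lambda=(eC_1l)^2$. As $l^2\le e^l$,
\[
\|ARG\|\le\Lambda^{1-l}\|A^lG\|\le\Lambda e^{-2l}e^{\sqrt\nu}\kappa\le e^2C_1^2e^{-l}e^{\sqrt\nu}\kappa .
\]
This is at most $\delta$ for $l=\lceil C'\sqrt\nu\rceil$, where $C'=1+2C_0+\log(64e^2C_1^2)$. Then $\nu\le\Lambda\le C\nu$, and $\|RG\|\le\Lambda^{-1}\|ARG\|$ gives the last property.
\end{proof}

We set $Q=\Id-P-R$ and $Z=QL^2(\Omega)=\operatorname{span}\{e_j:\nu<\tau_j\le\Lambda\}$. By Weyl's law, $\dim Z\le C\lambda^{n/2}$.

\section{Feedback Design}\label{s:design}

As in \cite{CGP}, we write $u=\tilde u+\hat u$, where $\tilde u$ produces the decay and $\hat u$ opposes the disturbance. Both terms will use an estimate of $Py$ computed from $y|_\omega$.

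\subsection{Design of the observer}

Let $\chi_c=1-\chi_\omega$. The map $F$ of \eqref{ctrl} equals
\begin{equation}\label{F}
F(y)=Q\chi_\omega Ay-AQ\chi_\omega y .
\end{equation}
Since $\chi_c(u+d)=0$, every solution of \eqref{P} satisfies, almost everywhere,
\begin{equation}\label{ext}
(Q\chi_cy)'=-Q\chi_cAy=-AQy+Q\chi_\omega Ay=-AQ\chi_cy+F(y).
\end{equation}
The equation for $z$ in \eqref{ctrl} is therefore equivalent to
\begin{equation}\label{w}
w'=-Aw,\qquad\text{where } w=z-Q\chi_cy\in Z .
\end{equation}
This equation contains neither $u$ nor $d$.

Define $\Theta:X\to\dom A$ and the estimate $p\in X$ by
\[
\Theta=G-QG=\Id+RG,\qquad p=\Theta^*\chi_\omega y-G^*z .
\]
The range of $G$ is supported in $\omega$, so $G^*\chi_c=0$ and $\Theta^*\chi_cy=-G^*Q\chi_cy$. Consequently
\begin{equation}\label{p}
p=\Theta^*y-G^*w=Py+(RG)^*y-G^*w .
\end{equation}

\subsection{Design of $\tilde u$}

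We take $\tilde u=-\nu Gp$. For $Y=(y,w)\in L^2(\Omega)\times Z$, with $p$ given by \eqref{p}, put
\[
|Y|^2=\|y\|^2+\mu\|p\|^2+\mu^2\Lambda^2\|w\|^2,\qquad\mu=64\kappa^2 ,
\]
and let $\langle\cdot,\cdot\rangle$ be the associated inner product. The large weight $\mu$ is placed on the estimate $p$ rather than on $Py$. This is what will make the argument of the sign computable from the measurement. Since $\|\Theta\|\le2$,
\begin{equation}\label{equiv}
\tfrac13\big(\|y\|+\|z\|\big)\le|Y|\le e^{C\sqrt\lambda}\big(\|y\|+\|z\|\big),\qquad\|\tilde u\|\le\nu|Y| .
\end{equation}

\begin{prop}\label{p:diss}
Let $\mathscr LY=(Ay+\nu Gp,\,Aw)$ for $Y\in\dom A\times Z$. Then $\langle\mathscr LY,Y\rangle\ge2\lambda|Y|^2$.
\end{prop}

\begin{proof}
Put $a=\|y\|$, $b=8\kappa\|p\|$ and $c=\mu\Lambda\|w\|$, so that $|Y|^2=a^2+b^2+c^2$. We have $\langle\mathscr LY,Y\rangle=I_1+I_2+I_3$, where
\[
I_1=(Ay+\nu Gp,y),\qquad I_2=\mu\big(\Theta^*Ay+\nu\Theta^*Gp-G^*Aw,\,p\big),\qquad I_3=\mu^2\Lambda^2(Aw,w)\ge\nu c^2 .
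\]
We use $(Ay,y)\ge\nu a^2-\nu\|Py\|a$. By \eqref{p} and \eqref{lift}, $\nu\|Py\|\le\nu\|p\|+\delta a+\nu\kappa\|w\|$. Hence
\[
I_1\ge(\nu-\delta)a^2-2\nu\kappa\|p\|a-\nu\kappa\|w\|a\ge(\nu-\delta)a^2-\tfrac\nu4ab-\tfrac\nu4ac .
\]
Next, $\Theta^*G=\Id+(RG)^*RG\ge\Id$. By \eqref{p},
\[
\Theta^*Ay=APy+(ARG)^*y=Ap-A(RG)^*y+AG^*w+(ARG)^*y .
\]
Since $0\le A\le\nu$ on $X$ and $0\le A\le\Lambda$ on $Z$, \eqref{lift} gives
\[
I_2\ge\mu\big(\nu\|p\|^2-2\delta a\|p\|-2\Lambda\kappa\|w\|\|p\|\big)=\nu b^2-\tfrac14ab-\tfrac14bc .
\]
Adding these bounds and using $\nu\ge1$, we obtain
\[
\langle\mathscr LY,Y\rangle\ge\nu|Y|^2-\nu\big(\tfrac1{64}a^2+\tfrac12ab+\tfrac14ac+\tfrac14bc\big)\ge\tfrac\nu2|Y|^2 .\qedhere
\]
\end{proof}

\subsection{Design of $\hat u$ and feedback law}

For every $f\in L^2(\omega)$,
\begin{equation}\label{sigma}
\langle(f,0),Y\rangle=(f,y)+\mu(\Theta^*f,p)=(f,\sigma),\qquad\text{where }\sigma=\chi_\omega(y+\mu\Theta p).
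\end{equation}
We take $\hat u\in-k\sign(\sigma)$. Thus the maps in \eqref{ctrl} are
\begin{equation}\label{KS}
\mathscr K(m,z)=-\nu G(\Theta^*m-G^*z),\qquad\mathscr S(m,z)=m+\mu\chi_\omega\Theta(\Theta^*m-G^*z).
\end{equation}
By \eqref{w}, the closed loop is equivalent to
\begin{equation}\label{loop}
Y'+\mathscr LY=(d-k\xi,0),\qquad\xi\in\sign(\sigma).
\end{equation}
The regularity \eqref{reg} justifies the energy identity for $t>0$. By Proposition \ref{p:diss} and \eqref{sigma}, every solution satisfies
\begin{equation}\label{energy}
\frac12\frac d{dt}|Y|^2\le-2\lambda|Y|^2+(D-k)\|\sigma\|\quad\text{almost everywhere.}
\end{equation}

\section{Well-Posedness}\label{s:wp}

One existence result covers all the closed loops of Theorems \ref{t:main} and \ref{t:noise}.

\begin{prop}\label{p:exist}
Let $V$ be a finite-dimensional Euclidean space and let $k:V\to\mathbb R$ be affine. Let $f_1,f_2,f_3$ be functions of $t\ge0$ and $v=(y,\zeta)\in L^2(\Omega)\times V$, with values in $L^2(\Omega)$, $V$ and $L^2(\omega)$ respectively. Assume that they are measurable in $t$ and continuous in $v$, and that $\|f_j(t,v)\|\le C_T(1+\|v\|)$ for $t\le T$, for each $T$. Then, for every initial value $v_0$, the system
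\[
y'+Ay=f_1(t,v)-k(\zeta)\xi,\qquad\zeta'=f_2(t,v),\qquad\xi\in\sign f_3(t,v)
\]
has a solution on $[0,\infty)$, with $\xi$ measurable.
\end{prop}

\begin{proof}
For $0<h\le1$, put $v_h=v_0$ on $[-h,0]$. On the right-hand sides replace $v(t)$ by $v_h(t-h)$, and $\xi$ by $\xi_h=s_h(f_3(t,v_h(t-h)))$. This defines $v_h=(y_h,\zeta_h)$ on successive intervals of length $h$.

By Gronwall's lemma, $v_h$ and the right-hand sides are bounded on $[0,T]$, uniformly in $h$. Hence $y_h-e^{-tA}y_0$ is bounded in $H^1(0,T;L^2(\Omega))\cap C([0,T];H_0^1(\Omega))$, and the $\zeta_h$ are uniformly Lipschitz. By Ascoli's theorem and a diagonal argument, there is a sequence $h\to0$ along which, for every $T$, $v_h\to v$ uniformly on $[0,T]$ and $\xi_h\rightharpoonup\xi$ in $L^2(0,T;L^2(\omega))$. Moreover $\|\xi\|\le1$ almost everywhere.

By dominated convergence, $f_j(t,v_h(t-h))\to f_j(t,v(t))$ strongly in $L^2$ on $(0,T)$. We can therefore pass to the limit in the integral form of both equations. Finally, \eqref{sh} gives $\int_0^T(\xi,f_3)\,dt\ge\int_0^T\|f_3\|\,dt$, so $\xi\in\sign f_3$ almost everywhere.
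\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Proposition \ref{p:exist} applies to \eqref{loop}, with $\zeta=w$ in case (i) and $\zeta=(w,k)$ in case (ii). Setting $z=w+Q\chi_cy$ gives a solution of \eqref{P}, \eqref{ctrl}.

Consider two solutions with the same data. We have $k_1,k_2\ge0$ and
\[
(\xi_1,\sigma_1-\sigma_2)\ge\|\sigma_1\|-\|\sigma_2\|\ge(\xi_2,\sigma_1-\sigma_2).
\]
Hence $(k_1\xi_1-k_2\xi_2,\sigma_1-\sigma_2)\ge(k_1-k_2)(\|\sigma_1\|-\|\sigma_2\|)$. By Proposition \ref{p:diss} and \eqref{sigma}, the function
\[
e^{2\lambda t}|Y_1-Y_2|^2+(k_1-k_2)^2
\]
is nonincreasing in both cases. So $Y$ and $k$ are unique, and \eqref{P} then determines $u$.

In case (i), \eqref{energy} gives $|Y(t)|\le e^{-2\lambda t}|Y(0)|$. In case (ii), it shows that $e^{2\lambda t}|Y|^2+(k-D)^2$ is nonincreasing. Therefore
\[
|Y(t)|\le e^{-\lambda t}(|Y(0)|+D),\qquad k(t)\le|Y(0)|+2D .
\]
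The stated bounds follow from \eqref{equiv} and $\|\hat u\|\le k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:time}]
We use the time iteration of \cite{CN,X}. Let $C$ be the constant of Theorem \ref{t:main}, and put
\[
a=\max\{1,6C/T\},\qquad t_i=T(1-2^{-i}),\qquad\lambda_i=a^24^i\qquad(i\ge0).
\]
On $[t_i,t_{i+1})$ apply the controller of Theorem \ref{t:main}(i) with rate $\lambda_i$, starting from $z(t_i)=0$. Since $\lambda_i(t_{i+1}-t_i)\ge3Ca2^i$, induction gives $\|y(t_i)\|\le e^{-2Ca(2^i-1)}\|y_0\|$. On $[t_i,t_{i+1})$, both $\|y\|$ and $\|u\|-D$ are then at most $e^{Ca(2-2^i)}\|y_0\|$. So $u$ is bounded and $y(T)=0$. For $t\ge T$ use $u\in-D\sign(\chi_\omega y)$. Then $\|y\|$ cannot increase, and $y=0$, $u=-d$ is the only continuation.
\end{proof}

\section{Measurement Noise}\label{s:noise}

In this section (G) holds. Constants may depend on $\Omega$, $\omega$ and $\lambda$, but not on $D$, $\eps$ or the data.

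Fix a small $h_0\in(0,1]$, depending only on $\Omega$ and $\omega$. For $0<h\le h_0$, the layer $\omega_h=\{x\in\omega:\operatorname{dist}(x,\Gamma)<h\}$ has measure at most $Ch$. Choose $\theta_h\in C_c^\infty(\omega)$ with
\[
0\le\theta_h\le1,\qquad\theta_h=1\text{ on }\omega\setminus\omega_h,\qquad|\partial^\alpha\theta_h|\le Ch^{-|\alpha|}\quad(|\alpha|\le2).
\]
We need the following standard trace inequalities, recalled in Appendix \ref{app}:
\begin{align}
\|v\|_{L^2(\Gamma)}^2&\le C\|v\|_{L^2(U)}\|v\|_{H^1(U)},&&v\in H^1(U),\quad U\in\{\omega,E\},\label{trace}\\
\|v\|_{L^2(\omega_h)}^2&\le Ch\|v\|\|\nabla v\|,&&v\in H_0^1(\Omega).\label{layer}
\end{align}

\subsection{Rates below $\lambda_*$}

\begin{proof}[Proof of Theorem \ref{t:noise}(i)]
\emph{Step 1: reduction to $y_0=0$.} There is $\gamma>0$ such that $\|\nabla v\|^2+\gamma\|v\|_\omega^2\ge\lambda\|v\|^2$ on $H_0^1(\Omega)$. Otherwise there would be $v_j$ with $\|v_j\|=1$ and $\|\nabla v_j\|^2+j\|v_j\|_\omega^2<\lambda$. A weak limit $v$ would have norm one and vanish on $\omega$. It would thus belong to $H_0^1(E)$ and satisfy $\|\nabla v\|^2\le\lambda<\lambda_*$, which is impossible.

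Solutions exist by Proposition \ref{p:exist}. Since $\sign$ is monotone, two solutions with the same $d$ and $\eta$ satisfy $\|y_1(t)-y_2(t)\|\le e^{-\lambda t}\|y_1(0)-y_2(0)\|$. This proves uniqueness and reduces the estimate to the case $y_0=0$. In that case we extend $y$ by zero to $t<0$.

\emph{Step 2: energy.} If $\xi\in\sign(m)$, then $(\xi,y)=\|m\|-(\xi,\eta)\ge\|y\|_\omega-2\eps$. Also $-(m,y)\le\eps^2/4$. Hence, almost everywhere on $\mathbb R$,
\begin{equation}\label{en2}
\frac12\frac d{dt}\|y\|^2+\|\nabla y\|^2+D\|y\|_\omega\le q:=4D\eps+\frac{\gamma\eps^2}4 .
\end{equation}
Thus $S=\sup_t\|y(t)\|$ satisfies $S^2\le q/\tau_1$. This settles the cases $\eps=0$ and $\eps\ge D$. Assume from now on that $0<\eps<D$, so that $q\le CD\eps$, and that $S>0$.

\emph{Step 3: time averages.} Let $\ell=S^2/(4q)$, and let $[f]_{\mathcal I}$ denote the mean of $f$ over an interval $\mathcal I$ of length $\ell$. For every such interval, \eqref{en2} gives
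\[
\big[\|\nabla y\|^2+D\|y\|_\omega\big]_{\mathcal I}\le q+\frac{S^2}{2\ell}=3q .
\]
By \eqref{trace} and the inequalities of Poincar\'e and H\"older,
\begin{equation}\label{avg}
\big[\|y\|_\omega\big]_{\mathcal I}\le C\eps,\qquad\big[\|y\|_{L^2(\Gamma)}\big]_{\mathcal I}\le C(q/D)^{1/2}q^{1/4}\le CD^{1/4}\eps^{3/4}.
\end{equation}

\emph{Step 4: the uncontrolled region.} Let $\psi$ solve the Dirichlet heat equation in $E$ with $\|\psi(0)\|_{L^2(E)}=1$. By \eqref{trace} applied to $\nabla\psi$, elliptic regularity and the spectral theorem,
\[
\|\partial_{\mathbf n}\psi(s)\|_{L^2(\Gamma)}\le C\|\psi(s)\|_{H^1(E)}^{1/2}\|\psi(s)\|_{H^2(E)}^{1/2}\le Cs^{-3/4}e^{-\lambda_*s/2}.
\]
Here $\mathbf n$ is the outer normal of $E$. Since $y_t=\Delta y$ in $E$, Green's formula gives
\[
\frac d{ds}\int_Ey(s)\psi(t-s)=-\int_\Gamma y(s)\,\partial_{\mathbf n}\psi(t-s).
\]
Integrating in $s$ and taking the supremum over $\psi(0)$, we get
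\[
\|y(t)\|_{L^2(E)}\le C\int_0^\infty s^{-3/4}e^{-\lambda_*s/2}\|y(t-s)\|_{L^2(\Gamma)}\,ds .
\]
The kernel is integrable and \eqref{avg} holds on all translates of $\mathcal I$. Hence $[\|y\|]_{\mathcal I}\le CD^{1/4}\eps^{3/4}$ for every $\mathcal I$.

Finally, choose $t_0$ with $\|y(t_0)\|^2\ge\frac34S^2$. By \eqref{en2}, $\|y\|^2\ge\frac34S^2-2q\ell=\frac14S^2$ on $\mathcal I=[t_0-\ell,t_0]$. So $S\le2[\|y\|]_{\mathcal I}\le CD^{1/4}\eps^{3/4}$.
\end{proof}

\subsection{Arbitrary rates}

We keep the objects of Section \ref{s:design} and replace $F$ by a map that is continuous on $L^2(\omega)$. To do so, we split $F$ into dyadic layers near $\Gamma$ and clip each piece at the size that the disturbance and the sign term can produce.

Let $h_i=2^{-i}h_0$ for $i\ge0$. Define $L_i,N_i:L^2(\Omega)\to Z$ by
\[
(L_iv,\phi)=(v,A(\theta_{h_i}\phi))\quad(\phi\in Z),\qquad N_i=L_{i+1}-L_i .
\]
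They depend only on $\chi_\omega v$. If $y\in\dom A$, then $L_iy=Q(\theta_{h_i}Ay)\to Q\chi_\omega Ay$. By \eqref{F}, for any index $i_0$,
\begin{equation}\label{dyadic}
F(y)=L_{i_0}y-AQ\chi_\omega y+\sum_{i\ge i_0}N_iy .
\end{equation}

\begin{lem}\label{l:kernel}
There is $C_2$ such that $\|N_i\|\le C_2h_i^{-3/2}$ and, for $t>0$,
\[
\|N_ie^{-tA}\|\le K_i(t):=C_2\min\{h_i^{-3/2},h_it^{-5/4}\}.
\]
Moreover $c_i:=\int_0^\infty K_i\,dt=5C_2h_i^{1/2}$.
\end{lem}

\begin{proof}
Let $\phi\in Z$ with $\|\phi\|=1$, and put $g=(\theta_{h_{i+1}}-\theta_{h_i})\phi\in C_c^\infty(\omega)$. This function vanishes outside $\omega_{h_i}$, and $\|\phi\|_{C^2}\le C$ because $Z$ is finite-dimensional. So $\|g\|\le Ch_i^{1/2}$ and $\|Ag\|\le Ch_i^{-3/2}$. As $(N_iv,\phi)=(v,Ag)$, the bounds by $h_i^{-3/2}$ follow. By \eqref{layer},
\[
|(N_ie^{-tA}v,\phi)|=|(Ae^{-tA}v,g)|\le Ch_i\|Ae^{-tA}v\|^{1/2}\|A^{3/2}e^{-tA}v\|^{1/2}\le Ch_it^{-5/4}\|v\| .
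\]
The integral is computed by splitting at $t=h_i^2$.
\end{proof}

Let $\Pi_a$ be the projection of $Z$ onto its closed ball of centre $0$ and radius $a\ge0$. For $r\ge0$ put
\[
a_i(r)=\big(2Dc_i-rh_i^{1/4}\big)_+,\qquad\widehat F(m,r)=L_{i_0}m-AQm+\sum_{i\ge i_0}\Pi_{a_i(r)}(N_im).
\]
The index $i_0=i_0(\Omega,\omega,\lambda)$ is fixed in the proof below. The series converges uniformly, so $\widehat F$ is continuous and has linear growth in $m$. With $\mathscr K$ and $\mathscr S$ from \eqref{KS}, the controller is
\begin{equation}\label{ctrl2}
\begin{cases}
z'=-Az+\widehat F(m,r),\qquad r'=-\lambda r,\qquad u=\mathscr K(m,z)-D\xi,\\
\xi=s_{r^2/D}(\mathscr S(m,z))\ \text{ if }r>0,\qquad\xi\in\sign(\mathscr S(m,z))\ \text{ if }r=0 .
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:noise}(ii)]
\emph{Step 1: well-posedness.} We have $r=r_0e^{-\lambda t}$. If $r_0=0$, Proposition \ref{p:exist} with $\zeta=z$ gives a solution. If $r_0>0$, only finitely many $a_i(r)$ are nonzero on each bounded time interval. There the closed loop is a semilinear equation for $(y,z)$ with a globally Lipschitz nonlinearity. It therefore has a unique global solution.

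\emph{Step 2: energy.} Consider any solution, and define $w$, $Y$ and $\sigma$ from $(y,z)$ as in Section \ref{s:design}. In the rest of the proof, constants are also independent of $i_0$. Put
\[
f=d-D\xi,\qquad\mathcal E=\widehat F(m,r)-F(y).
\]
By \eqref{ext}, $Y'+\mathscr LY=(f+\mathscr K(\eta,0),\,\mathcal E)$. We have $\|f\|\le2D$, and $(f,\mathscr S(m,z))\le r^2$ by \eqref{sh} or by the definition of $\sign$. Also $\|\mathscr S(m,z)-\sigma\|\le C\eps$. Proposition \ref{p:diss} and \eqref{sigma} give
\[
\frac12\frac d{dt}|Y|^2\le-2\lambda|Y|^2+C|Y|(\eps+\|\mathcal E\|)+CD\eps+r^2 .
\]
For $\iota>0$, put
\[
b(t)=e^{-\lambda t}(|Y(0)|+r_0)+\eps+D^{3/4}\eps^{1/4}+\iota .
\]
This function is nonincreasing, it dominates $\eps$, $r$ and $\sqrt{D\eps}$, and
\begin{equation}\label{b}
e^{-\lambda(t-s)}b(s)\le b(t),\qquad0\le s\le t .
\end{equation}
Hence $W=(|Y|^2+b^2)^{1/2}$ satisfies $W'\le-2\lambda W+C(b+\|\mathcal E\|)$. Integrating and using \eqref{b}, we obtain
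\begin{equation}\label{iss}
|Y(t)|\le Cb(t)+C\int_0^te^{-2\lambda(t-s)}\|\mathcal E(s)\|\,ds .
\end{equation}

\emph{Step 3: the error $\mathcal E$.} Fix $T>0$ and let $S=\max_{[0,T]}|Y|/b$, which is finite. Write
\[
y'+(A+\lambda)y=f+g,\qquad g=\lambda y+\mathscr K(m,z).
\]
On $[0,T]$ we have $\|g\|\le C(|Y|+\eps)\le C(S+1)b$. Duhamel's formula, Lemma \ref{l:kernel} and \eqref{b} yield
\[
\|N_iy(t)\|\le e^{-\lambda t}K_i(t)\|y_0\|+2Dc_i+C(S+1)c_ib(t).
\]
Now $\|\Pi_av-v\|=(\|v\|-a)_+$ and $a_i(r)\ge2Dc_i-rh_i^{1/4}$. So the term $2Dc_i$ cancels:
\begin{equation}\label{bias}
\|\Pi_{a_i(r)}(N_iy)-N_iy\|\le e^{-\lambda t}K_i(t)\|y_0\|+C(S+1)c_ib(t)+rh_i^{1/4}.
\end{equation}
Since $\Pi_a$ is $1$-Lipschitz and bounded by $a$,
\begin{equation}\label{var}
\|\Pi_{a_i(r)}(N_im)-\Pi_{a_i(r)}(N_iy)\|\le C\min\{\eps h_i^{-3/2},Dh_i^{1/2}\}.
\end{equation}
The two entries of this minimum agree at $h=\sqrt{\eps/D}$. Summing a geometric series on each side of this value bounds the sum of \eqref{var} over $i$ by $CD^{3/4}\eps^{1/4}$. Let $K=\sum_{i\ge0}K_i\in L^1(0,\infty)$. From \eqref{dyadic}, \eqref{bias} and \eqref{var}, for almost every $t\le T$,
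\[
\|\mathcal E(t)\|\le C\big(1+h_{i_0}^{1/2}S\big)b(t)+e^{-\lambda t}K(t)\|y_0\| .
\]

\emph{Step 4: conclusion.} Insert this bound in \eqref{iss}. We have
\[
\int_0^te^{-2\lambda(t-s)}b(s)\,ds\le\frac{b(t)}\lambda,\qquad\int_0^te^{-2\lambda(t-s)}e^{-\lambda s}K(s)\,ds\le e^{-\lambda t}\|K\|_{L^1}.
\]
It follows that $S\le C_3(1+h_{i_0}^{1/2}S)$, where $C_3$ depends only on $\Omega$, $\omega$ and $\lambda$. Fix $i_0$ so that $C_3h_{i_0}^{1/2}\le\frac12$. Then $S\le2C_3$. Letting $T\to\infty$ and $\iota\to0$, and using \eqref{equiv}, we obtain the estimate.
\end{proof}

\section{Optimality}\label{s:opt}

\begin{proof}[Proof of Theorem \ref{t:lower}]
(i) Let $y^0$ be a closed-loop solution for $y_0=0$, $d=0$ and $\eta=0$. Suppose that $v$ satisfies
\begin{equation}\label{hidden}
v'+Av=d_v\in L^2(\omega),\qquad\|d_v(t)\|\le D,\qquad\|v(t)\|_\omega\le\eps\qquad(t\ge0).
\end{equation}
Then $y^0\pm v$ are closed-loop solutions for the data $\pm v(0)$, $d=\pm d_v$ and $\eta=\mp\chi_\omega v$, since they have the same measurement and control as $y^0$. By the triangle inequality,
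\begin{equation}\label{two}
\|v(t)\|\le Me^{-\lambda t}\|v(0)\|+\Phi .
\end{equation}
We construct two such functions, with $h=h_0\sqrt{\eps/D}$.

First, let $\psi$ be harmonic in $E$, equal to $1$ on $\Gamma$ and to $0$ on $\partial\Omega$, and extend it smoothly to $\overline\Omega$. Take the stationary function $v=a(1-\theta_h)\psi$. Both $\chi_\omega v$ and $Av$ vanish almost everywhere outside $\omega_h$, and
\[
\|v\|_\omega\le Cah^{1/2},\qquad\|d_v\|\le Cah^{-3/2}.
\]
So \eqref{hidden} holds for $a=cD^{1/4}\eps^{3/4}$ with $c$ small. Letting $t\to\infty$ in \eqref{two} gives $\Phi\ge a\|\psi\|_{L^2(E)}$.

Next, let $\psi$ be a Dirichlet eigenfunction of $E$ for $\lambda_*$, normalized in $L^2(E)$ and extended smoothly to $\overline\Omega$. Take $v=ae^{-\lambda_*t}(1-\theta_h)\psi$. Again $d_v$ vanishes in $E$. Since $\psi=0$ on $\Gamma$, we now have $|\psi|\le Ch$ in $\omega_h$, and so
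\[
\|v\|_\omega\le Cah^{3/2},\qquad\|d_v\|\le Cah^{-1/2}.
\]
Thus \eqref{hidden} holds for $a=cD^{3/4}\eps^{1/4}$. If $\lambda>\lambda_*$, choose $t$ with $e^{(\lambda-\lambda_*)t}=2M$. Then \eqref{two} gives
\[
\Phi\ge\tfrac12e^{-\lambda_*t}\|v(0)\|\ge\tfrac a2(2M)^{-\lambda_*/(\lambda-\lambda_*)} .
\]

(ii) Let $y^0$ be a closed-loop solution for zero data. Take a nonzero $v\in C_c^\infty(\omega\setminus\overline{\mathcal O})$ with $\|Av\|\le D$. Then $y^0\pm v$ are closed-loop solutions for $d=\pm Av$, and they cannot both tend to zero.

(iii) Take $y_0,\rho\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\|y_0\|=1$ and $\rho=1$ near the support of $y_0$. Let $\psi$ solve the heat equation in $\mathbb R^n$ with $\psi(0)=y_0$. Then
\[
\frac d{ds}\big(y(s),\rho\psi(t-s)\big)=\big(y(s),\,2\nabla\rho\cdot\nabla\psi(t-s)+\psi(t-s)\Delta\rho\big).
\]
The derivatives of $\rho$ are supported at a positive distance from the support of $y_0$. By the formula for the heat kernel, the right-hand side has modulus at most $CMe^{-c/t}$ for $0<s<t\le1$. Hence
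\[
(y_0,\psi(t))\le Me^{-\lambda t}+CMe^{-c/t}.
\]
For large $\lambda$ and $t=\lambda^{-1/2}$, the left-hand side is at least $\frac12$, which gives $M\ge ce^{c\sqrt\lambda}$. For the remaining $\lambda$, use $M\ge1$ and decrease $c$.

Finally, assume (G). Let $y_0$ be a normalized Dirichlet eigenfunction of $E$ for $\lambda_*$, extended by zero. It lies in $H_0^1(\Omega)$, so \eqref{reg} holds with $t_0=0$. In particular $\|y(s)\|_\omega\le\sqrt s\,\|y'\|_{L^2(0,s;L^2)}$, and therefore
\[
\Big|\int_0^t(u,y)\,ds\Big|\le t\,\|u\|_{L^2(0,t;L^2)}\|y'\|_{L^2(0,t;L^2)}=o(t).
\]
Since $\|\nabla y(s)\|^2\to\lambda_*$ as $s\to0$, the energy identity gives $\|y(t)\|^2=1-2\lambda_*t+o(t)$. If $M=1$, this forces $\lambda\le\lambda_*$.
\end{proof}

\section{Concluding Remarks and Perspectives}\label{s:end}

Measuring the state where the disturbance acts is enough to reject it at any exponential rate, and no open part of that region can be left unobserved. For a smooth interior control region, the eigenvalue $\lambda_*$ does not limit the rate. It marks the point where the best sensitivity to noise passes from $\eps^{3/4}$ to $\eps^{1/4}$.

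Several questions remain. We have not determined the noise exponent at $\lambda=\lambda_*$, nor proved uniqueness for \eqref{ctrl2} when $r_0=0$. The adaptive gain of Theorem \ref{t:main}(ii) is analyzed only for exact measurements, and it would be useful to handle noise and an unknown $D$ together. Finally, identity \eqref{ext} relies on the locality of the Laplacian and of the input. For the Stokes system of \cite{CGPP} the pressure destroys this locality, so a different observer would be needed.

\appendix
\section{Trace Inequalities}\label{app}

Let $U\in\{\omega,E\}$. For small $h_0$, normal coordinates $(x',s)\in\Gamma\times[0,2h_0]$ describe a collar of $\Gamma$ in $\overline U$, with Jacobian bounded above and below. For smooth $v$ and $0\le s\le h_0$, the fundamental theorem of calculus gives
\[
v(x',s)^2\le C\int_0^{2h_0}\big(v^2+|v||\partial_sv|\big)(x',s')\,ds' .
\]
Integrating in $x'$, we get $\int_\Gamma v(x',s)^2dx'\le C\|v\|_{L^2(U)}\|v\|_{H^1(U)}$, which extends to $H^1(U)$ by density. The case $s=0$ is \eqref{trace}. Taking $U=\omega$, integrating over $0<s<h$ and using Poincar\'e's inequality in $\Omega$ gives \eqref{layer}.

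\end{document}
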